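# How Many Weights Must Stay Unrounded? Lower Bounds for Discrepancy-Based Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory behind DiscQuant uses $m$ sample gradients to round all but $O(m)$ of the $n$ weights of a network. We study how far the number $k$ of unrounded weights can be reduced. We work with the first-order error on a uniform grid, and our lower bounds take the fractional parts of the weights to be uniformly random.

A vertex of the constraint polytope fits the samples exactly with $k\le m$. We prove that this is asymptotically optimal for efficient algorithms, assuming Learning With Errors (LWE) is hard. For standard Gaussian gradients and $n^\epsilon\le m\le n^{1-\epsilon}$, no polynomial time algorithm reaches error $n^{-4/\epsilon}$ with $k\le(1-\epsilon)m$, although a rounding with $k=0$ and far smaller error exists.

We then determine what rounding more weights costs in generalization. Suppose the gradients satisfy a fourth moment condition and have covariance eigenvalues $\lambda_j\le j^{-\alpha}$. After a randomized Hadamard transform, for $m\le n/2$ and $k+1\le n/12$, the minimax squared error is $\Theta(m^{1-\alpha})$ if $1<\alpha<2$. It is $\Theta(m^{1-\alpha}+k^{2-\alpha}/n)$ if $\alpha>2$ and $k\ge\log n$. These bounds are unconditional. A Haar rotation removes the second term for $m\le cn/\log n$ if running time is unlimited, but under LWE no efficient full rounding has error below $n^{-1-\epsilon}$.

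## 1 Introduction

Post-training quantization moves the weights of a trained model onto a grid. A rounding method decides which grid point each weight receives, usually with the help of some calibration data. Weights that it fails to place on the grid must be stored in high precision or handled by a separate procedure.

Chee et al. (2025) gave a geometric account of this problem. Measure each weight in grid steps from the grid point below it, so that the model is a point $y\in[0,1]^n$. Replacing $y$ by $x$ changes the loss on a sample with gradient $g$ by about $\langle g,x-y\rangle$. If the rows of $G$ are $m$ sample gradients, then each vertex of
$$K=\{x\in[0,1]^n: G(x-y)=0\}$$
has at most $m$ fractional coordinates. For gradient covariances with eigenvalues $\lambda_j\le j^{-\alpha}$, they find a point of $K$ with $O(m)$ fractional coordinates whose squared error on fresh data is $O(m^{-\min\{1/2,\alpha-1\}}\log^2n)$. Their practical method, DiscQuant, sends the leftover weights to the nearest grid point, a step that the theorem does not cover.

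We ask whether these leftover weights are necessary. Counting suggests that they are not, since there are $2^n$ full roundings and only $m\ll n$ constraints. Our first result says that the good roundings are out of computational reach.

**Theorem 1.1 (Informal).** *Let $G$ be standard Gaussian, $y$ uniform, and $n^\epsilon\le m\le n^{1-\epsilon}$. With high probability some $x\in\{0,1\}^n$ has $\|G(x-y)\|\le e^{-\Omega(n^\epsilon)}$. Assuming LWE, no efficient algorithm finds $x\in[0,1]^n$ with at most $(1-\epsilon)m$ fractional coordinates and $\|G(x-y)\|\le n^{-4/\epsilon}$.*

To generalize, a rounding does not have to fit all samples equally well, so a finer trade-off is possible. Some preprocessing is needed: if one coordinate carries the whole gradient, rounding it costs a constant. The usual remedy, also used in the DiscQuant experiments, is a randomized Hadamard transform. We find the optimal error after this transform.

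**Theorem 1.2 (Informal).** *Assume $\lambda_j\le j^{-\alpha}$ and a fourth moment condition. After a randomized Hadamard transform, the minimax squared error with $m\le n/2$ samples and $k\le n/12-1$ unrounded weights is of order $m^{1-\alpha}+\Psi_\alpha(k,n)$, where*
$$\Psi_\alpha(k,n)=\begin{cases}n^{1-\alpha}&\text{if }1<\alpha<2,\\ \frac1n\log\frac n{k+1}&\text{if }\alpha=2,\\ \frac1n(k+1)^{2-\alpha}&\text{if }\alpha>2.\end{cases}$$
*The one exception is $\alpha>2$ with $k<\log n$, where our bounds differ by a factor $O(\log n)$.*

For $\alpha<2$, then, every weight can be rounded at no cost in the rate. For $\alpha>2$, the error of a fully rounded model stalls near $1/n$, however much data is available. At $\alpha=3$, for example, keeping the rate $m^{-2}$ requires $k+1\gtrsim m^2/n$.

Our contributions are the following.

- **Optimality of the vertex.** We give an LWE reduction that tolerates almost $m$ real coordinates, in positions chosen by the algorithm (Theorem 3.3).
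- **A sharp trade-off.** We give an explicit Gaussian example on which all roundings have expected error $\Omega(\Psi_\alpha)$, and a polynomial time algorithm that matches it as stated above (Theorem 3.5).
- **A statistical–computational gap.** For $\alpha>2$, a Haar rotation admits full roundings with error $n^{1-\alpha+o(1)}$. Under LWE, the best efficient error is $n^{-1+o(1)}$ (Theorem 3.6).

All results concern the first-order error. We report no experiments.

## 2 Related Work

### 2.1 Incoherence Processing

Random rotations were brought to weight rounding by QuIP (Chee et al., 2023), and the randomized Hadamard transform by QuIP# (Tseng et al., 2024). For a known covariance $\Sigma$ and an unbounded grid, their analysis of adaptive rounding gives error $O(\operatorname{Tr}(\Sigma^{1/2})^2\log n/n)$. This is already $O(\log n/n)$ when $\alpha>2$. QuIP proves optimality within a class of linear feedback methods. For power law spectra, our lower bounds apply to all methods after a Hadamard transform and, under LWE, to all efficient methods after a Haar rotation. Li (2026) studies the worst-case rate gap of GPTQ after a Haar rotation.

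### 2.2 Rounding

Besides Chee et al. (2025), George and Saab (2026) prove generalization bounds for data-dependent rounding, in their case for GPTQ. The preprint arXiv:2612.31837 bounds calibration error from below in terms of singular values. Bounds of that form cannot give $\Psi_\alpha$ for $\alpha>2$, because Hadamard and Haar rotations produce the same spectrum and different optimal errors.

### 2.3 Discrepancy Theory and Lattices

Gaussian matrices with $m=o(n)$ rows have colorings of discrepancy about $\sqrt n\,2^{-n/m}$ (Turner et al., 2020). Proposition 3.4 adapts the second moment method behind this fact to a general $y$.

The closest hardness result is due to Vafa and Vaikuntanathan (2025). They reduce worst-case lattice problems to finding a nonzero $x\in\{-1,0,1\}^n$ with $Gx$ small, when $n$ is a large enough polynomial in $m$. The case $k=0$ of Theorem 3.3 is an inhomogeneous analogue of their theorem. Their argument uses the integrality of every coordinate, and the new content of ours is the range $0<k\le(1-\epsilon)m$.

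We borrow their lifting of uniform residues to Gaussians (see also Gupte et al., 2022) and combine it with lossy LWE matrices (Goldwasser et al., 2010). Our algorithm uses the sub-isotropic updates of Bansal and Garg (2017) and Bansal (2019).

## 3 Limits of Rounding

For $x\in\mathbb R^n$, let $\operatorname{frac}(x)=\{i:x_i\notin\mathbb Z\}$. Our algorithms stay in $[0,1]^n$, so each weight moves only to an adjacent grid point. Our lower bounds also allow distant grid points. Logarithms are natural, *negligible* means $n^{-\omega(1)}$, and $\lesssim$ hides factors that depend only on the constants in a statement. We consider two questions.

**Question 3.1.** *Can an efficient algorithm fit $m$ samples while leaving substantially fewer than $m$ weights unrounded?*

**Question 3.2.** *What is the best generalization error with $m$ samples and $k$ unrounded weights?*

### 3.1 Lower Bounding Empirical Error (Question 3.1)

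We use LWE with a polynomial modulus.

**Assumption (LWE).** For every constant $a>0$ there are a modulus $q\le\operatorname{poly}(d)$ and an efficiently samplable distribution $\chi$ on $\mathbb Z$ with the following properties.

1. A draw $e\sim\chi$ satisfies $|e|+1\le qd^{-a}$ except with probability $d^{-\omega(1)}$.
2. For uniform $s,a_i\in\mathbb Z_q^d$ and $e_i\sim\chi$, polynomial size circuits distinguish polynomially many pairs $(a_i,\langle a_i,s\rangle+e_i\bmod q)$ from uniform pairs with advantage only $d^{-\omega(1)}$.

Regev (2009) derives this from the worst-case quantum hardness of approximating lattice problems within polynomial factors. As is customary, we describe reductions over the reals, with inputs truncated to polynomially many bits in an implementation.

**Theorem 3.3.** *Assume LWE. Fix $\epsilon\in(0,1)$ and $b\ge1$, and let $n^\epsilon\le m\le n/4$ and $k\le(1-\epsilon)m$. Let $G\sim N(0,1)^{m\times n}$, and let $y$ be independent and uniform in $[0,1]^n$. Suppose a randomized polynomial time algorithm maps $(G,y)$ to $x\in[-n^b,n^b]^n$ with $|\operatorname{frac}(x)|\le k$. Then, except with negligible probability,*
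$$\|G(x-y)\|\ge\frac{\sqrt m}{60\log n}\;n^{-4k/(m-k)}.$$

Linear programming achieves error zero at $k=m$, so the threshold is sharp. The obstruction is purely computational, as the next result shows.

**Proposition 3.4.** *For $G,y$ as above and $1\le m\le n/1024$, with probability $1-O(m/n)$ some $x\in\{0,1\}^n$ satisfies $\|G(x-y)\|^2\le n^2e^{-n/(1024m)}$.*

To prove Theorem 3.3 we replace $G$ by an indistinguishable matrix for which no good rounding exists. After scaling, this matrix maps all bounded integer vectors close to just $e^{o(m)}$ points modulo $\mathbb Z^m$. The $2^n$ choices of rounding are then almost worthless, and $k$ real coordinates cannot cover an $m$-dimensional torus. The two proofs are in Appendices A and B.

### 3.2 Optimal Generalization Error (Question 3.2)

We keep the distributional assumptions of Chee et al. (2025). Let $\mathcal C(\alpha,\beta)$ be the class of distributions on $\mathbb R^n$ for which $\Sigma=\mathbb E[gg^T]$ has eigenvalues $\lambda_j\le j^{-\alpha}$ and
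$$\mathbb E\langle g,\theta\rangle^4\le\beta\,(\mathbb E\langle g,\theta\rangle^2)^2\qquad\text{for all }\theta\in\mathbb R^n.$$
Centered Gaussians satisfy the last condition with $\beta=3$.

We model incoherence processing by one random orthogonal matrix $U$ that acts on all $n$ weights and is independent of the samples. It is either Haar distributed or the *randomized Hadamard transform* $HD/\sqrt n$. In the second case $n$ is a power of two, $H$ is the Sylvester matrix, and $D$ is a diagonal matrix of random signs. An algorithm receives $U$, $y$ and $Ug_1,\dots,Ug_m$, and its error is
$$\operatorname{err}(x)=(x-y)^TU\Sigma U^T(x-y).$$

**Theorem 3.5.** *Fix $\alpha>1$ and $\beta\ge3$. Let $1\le m\le n/2$ and $1\le k+1\le n/12$.*

*(i) For either choice of $U$, a randomized polynomial time algorithm outputs $x\in[0,1]^n$ with $|\operatorname{frac}(x)|\le k$ and*
$$\mathbb E[\operatorname{err}(x)]\lesssim m^{1-\alpha}+\Psi_\alpha(k,n)+\frac{(k+1)^{1-\alpha}\log n}{n}.$$
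*This holds for every distribution in $\mathcal C(\alpha,\beta)$ and every $y\in[0,1]^n$, which may depend on $U$.*

*(ii) Let $U$ be the randomized Hadamard transform, and let $y$ be uniform and independent. For every algorithm, efficient or not, that outputs $x\in\mathbb R^n$ with $|\operatorname{frac}(x)|\le k$, some Gaussian in $\mathcal C(\alpha,3)$ gives*
$$\mathbb E[\operatorname{err}(x)]\gtrsim m^{1-\alpha}+\Psi_\alpha(k,n).$$

The last term in (i) is $O(\Psi_\alpha)$ whenever $\alpha\le2$ or $k\ge\log n$. The example behind $\Psi_\alpha$ has a diagonal covariance, as when a few input channels dominate. The Hadamard transform turns its leading eigenvectors into sums over blocks of coordinates. Rounding can change such a sum only in integer steps.

A Haar rotation destroys this arithmetic structure, but efficient algorithms gain little from that.

**Theorem 3.6.** *Fix $\alpha>1$, $\beta\ge3$ and $\epsilon\in(0,1)$. Let $n$ be large, $U$ Haar, and $y$ uniform and independent.*

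*(i) Let $1\le m\le n/(1024(\alpha+1)\log n)$. For every distribution in $\mathcal C(\alpha,\beta)$, an exponential time algorithm finds $x\in\{0,1\}^n$ with $\operatorname{err}(x)\lesssim m^{1-\alpha}$, with probability at least $0.99$.*

*(ii) Assume LWE. Let $\Sigma=\operatorname{diag}(j^{-\alpha})$ and $k\le n/(6\log n)$. If a randomized polynomial time algorithm, given $U$, $\Sigma$ and $y$, outputs $x\in\mathbb R^n$ with $|\operatorname{frac}(x)|\le k$, then except with negligible probability*
$$\operatorname{err}(x)\gtrsim\frac{(k+n^\epsilon)^{1-\alpha}}{n(\log n)^{\alpha+1}}.$$

No other data-independent rotation avoids (ii) in the worst case, because the eigenbasis of $\Sigma$ may be Haar distributed to begin with.

Take $\alpha>2$ and $m=n^\mu$ with $1/(\alpha-1)<\mu<1$. By (i), the rate $m^{1-\alpha}$ is attainable with $k=0$. By (ii), attaining it efficiently requires $k\ge n^{\mu-1/(\alpha-1)-o(1)}$.

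For $\alpha>2$ and $k=n^{o(1)}$, part (ii) matches the exponent of $\Psi_\alpha$. For polynomially large $k$, a factor of about $k$ separates the two. We leave this gap for Haar rotations open.

## 4 The Rounding Algorithm

The algorithm for Theorem 3.5(i) is a mean-zero walk in the cube. It starts with all $m$ constraints and releases them as coordinates become integral, so that it always has room to move.

> **Input:** $y$, $k$ and $Ug_1,\dots,Ug_m$. Set $x=y$. While $N=|\operatorname{frac}(x)|>k$:
>
> 1. Let $t=\lfloor\log_2N\rfloor$ and $r_t=\min\{m,\lfloor2^{t-1}\rfloor\}$. Let $\mathcal L$ be the space of vectors supported on $\operatorname{frac}(x)$ and orthogonal to $Ug_1,\dots,Ug_{r_t}$.
> 2. Find $Q\succeq0$ with range in $\mathcal L$, trace one, and $Q\preceq2\operatorname{diag}(Q)$.
> 3. Take an eigendecomposition $Q=\sum_\ell\mu_\ell u_\ell u_\ell^T$ with $\mu_\ell>0$. Let $a_\ell,b_\ell>0$ be the largest numbers for which $x+a_\ell u_\ell$ and $x-b_\ell u_\ell$ lie in $[0,1]^n$.
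> 4. Pick $\ell$ with probability proportional to $\mu_\ell/(a_\ell b_\ell)$. Move to $x+a_\ell u_\ell$ with probability $b_\ell/(a_\ell+b_\ell)$, and to $x-b_\ell u_\ell$ otherwise.

Step 2 is a semidefinite program, feasible by Lemma C.1. Each move rounds at least one more coordinate, so there are at most $n$ moves.

When about $N\le m$ coordinates remain, the covariance not controlled by the constraints has trace $O(N^{1-\alpha})$. The rotation spreads it over all $n$ coordinates, so this stage costs roughly $N\cdot N^{1-\alpha}/n$. Summing over dyadic $N>k$ gives $\Psi_\alpha$. Appendix C makes this precise, and Appendix D shows that a single example forces a cost of this order at every scale $N\ge6k$.

## A Hardness of Rounding Past a Vertex

We prove Theorem 3.3. Write $|\xi|_{\mathbb T}$ for the distance from $\xi\in\mathbb R$ to $\mathbb Z$. Let $n$ be large, and set
$$\sigma=\log n,\qquad\rho=\tfrac1{15}n^{-4k/(m-k)},\qquad L=\lceil n^2/\rho\rceil,\qquad d=\lfloor\sqrt m\rfloor.$$
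Both $1/\rho$ and $L$ are polynomially bounded in $n$, and $n$ is polynomially bounded in $d$. So we can fix a constant $a$ with $d^{-a}\le\rho/(8n^{b+1})$. Take the corresponding $q$ and $\chi$ from the LWE assumption.

### A.1 A lossy Gaussian matrix

The *lift* of $f\in\mathbb R/\mathbb Z$ is a random $z\in f+\mathbb Z$, chosen with probability proportional to $e^{-z^2/(2\sigma^2)}$. Poisson summation gives
$$\sum_{z\in f+\mathbb Z}e^{-z^2/(2\sigma^2)}e^{2\pi i\xi z}=\sqrt{2\pi}\,\sigma\sum_{\ell\in\mathbb Z}e^{-2\pi^2\sigma^2(\ell-\xi)^2}e^{2\pi i\ell f}.\tag{1}$$
Taking $\xi=0$ shows that the normalizing constant is $\sqrt{2\pi}\sigma(1\pm3e^{-2\pi^2\sigma^2})$ for every $f$. Three facts follow.

- **(a)** The lift of a uniform $f$ is within negligible total variation distance of $N(0,\sigma^2)$.
- **(b)** For every $f$, we have $|\mathbb Ee^{2\pi i\xi z}|\le1/2$ whenever $|\xi|_{\mathbb T}\ge1/4$.
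- **(c)** For every $f$, the probability that $|z|>n/4$ is negligible.

Given $C\in\mathbb Z_q^{m\times n}$, draw $R$ uniformly from $[0,1)^{m\times n}$. Let $Z$ be obtained by lifting the entries of $(C+R)/q\bmod1$ independently. We compare two distributions of $C$.

In the *uniform case*, $C$ is uniform. By (a), $Z/\sigma$ is then negligibly close to a standard Gaussian matrix.

In the *lossy case*, $C=SA+E\bmod q$, where $S\in\mathbb Z_q^{m\times d}$ and $A\in\mathbb Z_q^{d\times n}$ are uniform and $E\sim\chi^{m\times n}$.

The two cases are computationally indistinguishable. Indeed, we can change one row at a time, using an LWE challenge for that row and generating the others from $A$.

**Proposition A.1.** *In the lossy case, except with negligible probability, every $x\in[-n^b,n^b]^n$ with $|\operatorname{frac}(x)|\le k$ satisfies $\|Z(x-y)\|>\rho\sqrt m/2$.*

We deduce the theorem first and prove the proposition afterwards.

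*Proof of Theorem 3.3.* Given $C$, form $Z$, draw $y$, and run the algorithm on $(Z/\sigma,y)$. Accept if its output satisfies the conditions on $x$ and $\|Z(x-y)\|<\rho\sqrt m/4$. By Proposition A.1, this efficient test accepts with negligible probability in the lossy case. It therefore does so in the uniform case as well. Since $\rho\sqrt m/(4\sigma)$ is the claimed bound, fact (a) completes the proof. ∎

### A.2 The lossy matrix has no good rounding

*Proof of Proposition A.1.* Call $y$ *generic* if, for each integer $1\le\ell\le L$, at least $n/3$ coordinates satisfy $|\ell y_i|_{\mathbb T}\ge1/4$. Each coordinate does so independently with probability $1/2$. By Hoeffding's inequality, $y$ is generic except with probability $Le^{-n/18}$.

Except with negligible probability, all entries of $E'=(E+R)/q$ are at most $d^{-a}$ in absolute value. Fix such $E,R$, a generic $y$, and any $S,A$. Only the lifts remain random, and $Z\equiv SA/q+E'\pmod1$.

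**Claim I.** *Fix $c\in\mathbb R^m$, and fix $w\in\mathbb R^n$ with at most $k$ nonzero entries. Then*
$$\Pr\big[\operatorname{dist}(c+Z(w-y),\mathbb Z^m)\le\rho\sqrt m\big]\le(5\rho)^m.$$

*Proof of Claim I.* The coordinates $\xi_j$ of $c+Z(w-y)$ are independent. For $1\le|\ell|\le L$, at least $n/3-k\ge n/12$ indices $i$ have both $w_i=0$ and $|\ell y_i|_{\mathbb T}\ge1/4$. Fact (b) then gives $|\mathbb Ee^{2\pi i\ell\xi_j}|\le2^{-n/12}$. Using (1) with $\rho$ in place of $\sigma$,
$$\mathbb Ee^{-|\xi_j|_{\mathbb T}^2/(2\rho^2)}\le\mathbb E\sum_{z\in\xi_j+\mathbb Z}e^{-z^2/(2\rho^2)}\le\sqrt{2\pi}\rho\Big(1+2L\,2^{-n/12}+\sum_{|\ell|>L}e^{-2\pi^2\rho^2\ell^2}\Big)\le3\rho.$$
By Markov's inequality, the probability in the claim is at most $e^{m/2}(3\rho)^m\le(5\rho)^m$. ∎

Let $\mathcal N$ be the set of vectors in $\{0,\frac1L,\dots,\frac{L-1}L\}^n$ with at most $k$ nonzero entries. Then $|\mathcal N|\le(nL)^k\le(n^4/(5\rho))^k$. Apply Claim I to each $w\in\mathcal N$ and each $c=Sv/q$ with $v\in\mathbb Z_q^d$. The total failure probability is at most
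$$q^dn^{4k}(5\rho)^{m-k}=q^d3^{-(m-k)}\le e^{O(\sqrt m\log m)}\,3^{-\epsilon m},$$
which is negligible. Hence we may assume
$$\operatorname{dist}(Sv/q+Z(w-y),\mathbb Z^m)>\rho\sqrt m\qquad\text{for all }v\in\mathbb Z_q^d,\ w\in\mathcal N.\tag{2}$$
By (c) we may also assume $|Z_{ji}|\le n/4$ for all $j,i$.

Now take any $x$ as in the proposition. Write $x=z+w+w'$, where $z=\lfloor x\rfloor$, $w\in\mathcal N$ and $\|w'\|_1\le k/L$. With $v=Az\bmod q$,
$$Z(x-y)\equiv Sv/q+Z(w-y)+E'z+Zw'\pmod{\mathbb Z^m}.$$
We have $\|E'z\|_\infty\le2n^{b+1}d^{-a}\le\rho/4$ and $\|Zw'\|_\infty\le nk/(4L)\le\rho/4$. By (2), $Z(x-y)$ is at distance more than $\rho\sqrt m/2$ from $\mathbb Z^m$, and in particular from the origin. ∎

## B Existence of Full Roundings

*Proof of Proposition 3.4.* Since $\mathbb E|y_i|_{\mathbb T}^2=1/12$, we have $\sum_i|y_i|_{\mathbb T}^2\ge n/16$ with probability $1-e^{-\Omega(n)}$. Fix such a $y$.

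Draw $x\in\{0,1\}^n$ with independent coordinates and mean $y$, and put $v=(x-y)/\|x-y\|$. Let $x',v'$ be an independent copy and let $\omega=\langle v,v'\rangle$. Then $|\omega|\le\frac{16}n|\langle x-y,x'-y\rangle|$. This inner product is a sum of independent centered terms in $[-1,1]$, so
$$\Pr[\omega^2\ge s]\le2e^{-ns/512}.\tag{3}$$

Define $T$ by $1+T=e^{n/(1024m)}$, and let $X=\mathbb E_x\,e^{-T\|Gv\|^2/2}$. Gaussian integration gives
$$\mathbb E_GX=(1+T)^{-m/2}=e^{-n/2048},\qquad\frac{\mathbb E_GX^2}{(\mathbb E_GX)^2}=\mathbb E_{x,x'}\Big(1-\frac{T^2\omega^2}{(1+T)^2}\Big)^{-m/2}.$$
The last integrand is at most $e^{m\omega^2}$ when $\omega^2\le1/2$, and it never exceeds $(1+T)^{m/2}$. By (3), the ratio is at most
$$1+\int_0^\infty2me^{(m-n/512)s}\,ds+2e^{-n/1024}e^{n/2048}=1+O(m/n).$$
Chebyshev's inequality gives $X\ge\frac12e^{-n/2048}$ with probability $1-O(m/n)$. On this event some $x$ has $\|Gv\|^2\le(n/1024+2\log2)/T$. The result follows from $\|x-y\|^2\le n$ and $T\ge\frac12e^{n/(1024m)}$. ∎

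## C Analysis of the Rounding Algorithm

### C.1 Three lemmas

The first lemma is a form of the sub-isotropic update of Bansal and Garg (2017). We include its short proof.

**Lemma C.1.** *Let $\mathcal L\subseteq\mathbb R^N$ have dimension at least $N/2$. Then some $Q\succeq0$ with trace one and range in $\mathcal L$ satisfies $Q\preceq2\operatorname{diag}(Q)$.*

*Proof.* By the minimax theorem, it suffices to find for each $W\succeq0$ a unit vector $u\in\mathcal L$ with $u^TWu\le2u^T\operatorname{diag}(W)u$. By continuity we may assume that $\Gamma=\operatorname{diag}(W)$ is invertible. The matrix $\Gamma^{-1/2}W\Gamma^{-1/2}\succeq0$ has trace $N$. So its Rayleigh quotient is at most $2$ at some nonzero $\Gamma^{1/2}u\in\Gamma^{1/2}\mathcal L$. ∎

Let $P_r$ be the projection onto the span of $g_1,\dots,g_r$, and let $B_r=(I-P_r)\Sigma(I-P_r)$. We bound $B_r$ by an argument in the style of Mendelson's (2015) small-ball method.

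**Lemma C.2.** *For a distribution in $\mathcal C(\alpha,\beta)$ and $r\ge0$, we have $\mathbb E\|B_r\|_{\rm op}\lesssim(r+1)^{-\alpha}$ and $\mathbb E\operatorname{Tr}B_r\lesssim(r+1)^{1-\alpha}$.*

*Proof.* Put $c_\alpha=\alpha/(\alpha-1)$. We always have $\|B_r\|_{\rm op}\le1$ and $\operatorname{Tr}B_r\le c_\alpha$, so assume $r\ge1$. Set $\kappa=(512\beta c_\alpha/r)^\alpha$. Comparison with an integral gives
$$\sum_j\min\{1,\lambda_j/\kappa\}\le c_\alpha\kappa^{-1/\alpha}=\frac r{512\beta}.\tag{4}$$

Let $\mathcal T=\{h:h^T\Sigma h=1,\ \|h\|^2\le1/\kappa\}$. If $\|B_r\|_{\rm op}>\kappa$, then some $h\in\mathcal T$ is orthogonal to $g_1,\dots,g_r$. We bound the probability of this event, assuming that $\mathcal T$ is nonempty.

Let $\phi(s)=\min\{s^2,\beta\}$. Since $\phi(s)\ge s^2-s^4/(4\beta)$, we have $\mathbb E\phi(\langle g,h\rangle)\ge3/4$ on $\mathcal T$. So the event implies $Y\ge3/4$, where
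$$Y=\sup_{h\in\mathcal T}\Big(\mathbb E\phi(\langle g,h\rangle)-\frac1r\sum_{j\le r}\phi(\langle g_j,h\rangle)\Big).$$
The function $\phi$ is $2\sqrt\beta$-Lipschitz, and $h^T(\Sigma+\kappa I)h\le2$ on $\mathcal T$. With random signs $s_j$, symmetrization, contraction and Cauchy–Schwarz give
$$\mathbb EY\le4\sqrt\beta\;\mathbb E\sup_{h\in\mathcal T}\frac1r\sum_js_j\langle g_j,h\rangle\le4\sqrt{\frac{2\beta\operatorname{Tr}(\Sigma(\Sigma+\kappa I)^{-1})}r}\le\frac14,$$
where the last step uses (4). Changing one sample changes $Y$ by at most $\beta/r$. By McDiarmid's inequality, $\Pr[\|B_r\|_{\rm op}>\kappa]\le e^{-r/(2\beta^2)}$.

Outside this event, the $j$th eigenvalue of $B_r$ is at most $\min\{\kappa,\lambda_j\}$, so (4) gives $\operatorname{Tr}B_r\le\kappa r$. Both bounds follow. ∎

**Lemma C.3.** *For either choice of $U$ and a fixed $B\succeq0$,*
$$\mathbb E\max_i(UBU^T)_{ii}\le\frac{2\operatorname{Tr}B+4\|B\|_{\rm op}\log n}n.$$

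*Proof.* Assume $B\ne0$. A row $u$ of $\sqrt n\,U$ is uniform on $\{\pm1\}^n$ or on the sphere of radius $\sqrt n$. In both cases $\mathbb Ee^{\langle u,v\rangle}\le e^{\|v\|^2/2}$ for all $v$. For $s=1/(4\|B\|_{\rm op})$ and $\gamma\sim N(0,I)$,
$$\mathbb Ee^{su^TBu}=\mathbb Ee^{\sqrt{2s}\langle u,B^{1/2}\gamma\rangle}\le\mathbb Ee^{s\gamma^TB\gamma}=\det(I-2sB)^{-1/2}\le e^{2s\operatorname{Tr}B}.$$
Sum over the $n$ rows and apply Jensen's inequality. ∎

### C.2 Proof of Theorem 3.5(i)

Condition on $U$, $y$ and the samples, and write $W_r=UB_rU^T$. Given the past, a move $\Delta$ has mean zero, and its second moment matrix is a positive multiple of $Q$. Different moves are uncorrelated, so
$$\mathbb E[\operatorname{err}(x)]=\mathbb E\sum_{\text{moves}}\Delta^TU\Sigma U^T\Delta.$$

Call the moves made with a given value of $t$ *stage $t$*. Such a move is orthogonal to the first $r_t$ rotated samples, so its term equals $\Delta^TW_{r_t}\Delta$. Since $Q\preceq2\operatorname{diag}(Q)$,
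$$\mathbb E[\Delta^TW_{r_t}\Delta\mid\text{past}]\le2\sum_i(W_{r_t})_{ii}\,\mathbb E[\Delta_i^2\mid\text{past}].$$

Each coordinate is a martingale in $[0,1]$. From any time on, its squared increments therefore sum to at most $1/4$ in expectation. So all stages with $r_t=m$ together contribute at most $\frac12\operatorname{Tr}B_m$. Any other stage $t$ moves only the coordinates that are fractional at its start, of which there are fewer than $2^{t+1}$. It contributes at most $2^t\max_i(W_{r_t})_{ii}$, and it has $r_t+1\ge2^{t-1}$.

Stage $t$ occurs only if $(k+1)/2<2^t\le n$. Averaging over $U$ and the samples with Lemmas C.3 and C.2 gives
$$\mathbb E[\operatorname{err}(x)]\lesssim m^{1-\alpha}+\frac1n\sum_{(k+1)/2<2^t\le n}\Big(2^{t(2-\alpha)}+2^{t(1-\alpha)}\log n\Big).$$
Summing the two geometric series proves the bound.

It is enough to solve Step 2 up to $Q\preceq2\operatorname{diag}(Q)+n^{-\alpha}I$, which takes polynomial time. The expected total of $\|\Delta\|^2$ is at most $n/4$, so this adds $O(n^{1-\alpha})=O(\Psi_\alpha)$ to the error. ∎

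If $k\ge4m$, every stage has $r_t=m$. The bound $O(m^{1-\alpha})$ then holds without any rotation, which sharpens the rate of Chee et al. (2025).

## D Unconditional Lower Bounds

We prove Theorem 3.5(ii) with one example for each term. Write $h=x-y$.

### D.1 The Hadamard example

Take $g\sim N(0,\Sigma)$ with $\Sigma=\operatorname{diag}(j^{-\alpha})$. The algorithm may know $\Sigma$. The random signs cancel, so $U\Sigma U^T=H\Sigma H^T/n$.

Index rows and columns from zero, so that $H_{ij}=(-1)^{\langle i,j\rangle}$ in terms of binary expansions. The first $2^t$ columns of $H$ span the vectors that are constant on residue classes modulo $2^t$. Let $\Pi_t$ be the projection onto this space. For every $j\ge1$ we have $\frac12\sum_{t:2^t\ge j}2^{-t\alpha}\le j^{-\alpha}$. Comparing eigenvalues in the Hadamard basis gives
$$U\Sigma U^T\succeq\frac12\sum_{1\le2^t\le n}2^{-t\alpha}\,\Pi_t.$$

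For a residue class $J$ modulo $2^t$, put $y_J=\sum_{i\in J}y_i$. If $J$ contains no fractional coordinate of $x$, then $|\sum_{i\in J}h_i|\ge|y_J|_{\mathbb T}$. At most $k$ classes contain one, so
$$\|\Pi_th\|^2=\frac{2^t}n\sum_J\Big(\sum_{i\in J}h_i\Big)^2\ge\frac{2^t}n\Big(\sum_J|y_J|_{\mathbb T}^2-\frac k4\Big).$$
Each $y_J$ is uniform modulo one, so $\mathbb E|y_J|_{\mathbb T}^2=1/12$. Hence $\mathbb E\|\Pi_th\|^2\ge4^t/(24n)$ whenever $2^t\ge6k$. Since $k+1\le n/12$,
$$\mathbb E[\operatorname{err}(x)]\ge\frac1{48n}\sum_{\max\{1,6k\}\le2^t\le n}2^{t(2-\alpha)}\gtrsim\Psi_\alpha(k,n).$$

### D.2 The cost of unseen directions

Take $g\sim N(0,(2m)^{-\alpha}\Pi)$, where $\Pi$ projects onto a uniformly random subspace of dimension $2m$. The range of $U\Pi U^T$ is again uniform, and it is independent of $U$.

Condition on everything the algorithm sees and on its coins. The rotated samples span an $m$-dimensional space $V$. By rotation invariance, the range of $U\Pi U^T$ is the sum of $V$ and a uniform $m$-dimensional subspace of $V^\perp$. The conditional expectation of the error is therefore
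$$(2m)^{-\alpha}\Big(\|P_Vh\|^2+\frac m{n-m}\|P_{V^\perp}h\|^2\Big)\ge(2m)^{-\alpha}\frac mn\|h\|^2.$$
Also $\|h\|^2\ge\sum_i|y_i|_{\mathbb T}^2-k/4$, so $\mathbb E\|h\|^2\ge n/16$. Thus some fixed $\Pi$ gives $\mathbb E[\operatorname{err}(x)]\ge2^{-\alpha}m^{1-\alpha}/16$.

The worse of the two examples proves Theorem 3.5(ii). ∎

## E Haar Rotations

We use the following fact (Davidson and Szarek, 2001). For $r\le n$, all singular values of a standard Gaussian $r\times n$ matrix lie within $\sqrt r+s$ of $\sqrt n$, except with probability $2e^{-s^2/2}$.

*Proof of Theorem 3.6(i).* Let $P$ be the projection onto the span of the rotated samples. The algorithm outputs the lexicographically first $x\in\{0,1\}^n$ that minimizes $\|Ph\|$, where $h=x-y$. Since $\|\Sigma\|_{\rm op}\le1$,
$$\operatorname{err}(x)\le2\|Ph\|^2+2h^TUB_mU^Th.$$

Given the unrotated samples, the range of $P$ is a uniform subspace of some dimension $m'\le m$. Realize it as the span of the first $m'$ rows of a standard Gaussian $G\in\mathbb R^{m\times n}$. With probability $1-o(1)$, all singular values of $G$ exceed one and the conclusion of Proposition 3.4 holds. In that case
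$$\|Ph\|^2\le n^2e^{-n/(1024m)}\le n^{1-\alpha}\le m^{1-\alpha}.$$

For the second term, condition also on $y$ and on the restriction of $U$ to the span of the samples. This fixes $h$, while $U$ remains a uniform isometry between the two orthogonal complements. So the conditional expectation of $UB_mU^T$ is $\frac{\operatorname{Tr}B_m}{n-m'}(I-P)$. Since $\|h\|^2\le n$, Lemma C.2 gives $\mathbb E[h^TUB_mU^Th]\lesssim m^{1-\alpha}$. Markov's inequality completes the proof. ∎

*Proof of Theorem 3.6(ii).* Let $r=\lceil(k+n^\epsilon)\log n\rceil$. For large $n$ we have $n^\epsilon\le r\le n/4$, $k\le(1-\epsilon)r$ and $n^{-4k/(r-k)}\ge e^{-8}$.

Given a standard Gaussian $G\in\mathbb R^{r\times n}$, append $n-r$ fresh Gaussian rows and apply Gram–Schmidt. Use the resulting vectors as the columns of $U$, which is then Haar distributed. Run the algorithm on $(U,\Sigma,y)$.

If its output has $\|x\|_\infty>n^{\alpha+1}$, then $\operatorname{err}(x)\ge n^{-\alpha}\|x-y\|^2\ge1$ and the bound holds. Replace such outputs by zero. We now have an algorithm to which Theorem 3.3 applies, with $r$ rows and $b=\alpha+1$. Except with negligible probability, it follows that $\|G(x-y)\|^2\gtrsim r/\log^2n$ and $\|G\|_{\rm op}\le2\sqrt n$.

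The top $r$ eigenvectors of $U\Sigma U^T$ span the row space of $G$. Therefore
$$\operatorname{err}(x)\ge r^{-\alpha}\frac{\|G(x-y)\|^2}{\|G\|_{\rm op}^2}\gtrsim\frac{r^{1-\alpha}}{n\log^2n}\gtrsim\frac{(k+n^\epsilon)^{1-\alpha}}{n(\log n)^{\alpha+1}}.\qquad∎$$
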